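# Stochastic Approximation for Consensus over State-Dependent Networks: A Necessary and Sufficient Condition and the Exponent 2/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic approximation is known to reach consensus over noisy directed networks without doubly stochastic weights when the switching is independent of the noise. We determine what happens when the network may react to the states. Consider the synchronous algorithm without delay, with Robbins–Monro step sizes $a_t$, nondegenerate i.i.d. link noise, and a bounded family of weights whose union graph is strongly connected. Ergodic backward products guarantee consensus under every nonanticipating switching rule if and only if the family has a common stationary vector or the step sizes pass an explicit series test. For decreasing step sizes the test is $\sum_t a_t^{3/2}<\infty$. When both alternatives fail, switching alone can drive all nodes to any prescribed value, or to infinity, with probability one. The series test remains sufficient under asynchronous updates and arbitrary delays, provided the noise-free dynamics reach consensus. For finitely many strongly connected topologies and $a_t=\alpha(t+\tau)^{-\gamma}$, $1/2<\gamma<1$, we obtain the exact worst-case rate of convergence or divergence, including its constant.**

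***Index Terms*—Backward product, consensus, convergence rate, ergodicity, measurement noise, probability one convergence, state-dependent topology, stochastic approximation.**

## I. Introduction

Agents that exchange noisy measurements can still agree on a value if they trust each new measurement less as time goes on [7], [8], [11]. The standard algorithm is

$$X_{t+1}=(I+a_tB_t)X_t+a_tD(B_t)W_t,\qquad t\ge0, \tag{1}$$

where $B_t$ holds the link weights, $W_t$ is the link noise, and the step sizes satisfy the Robbins–Monro conditions $\sum a_t=\infty$, $\sum a_t^2<\infty$.

Early results for switching networks mostly required $I+a_tB_t$ to be doubly stochastic, which a directed network can rarely arrange. Huang [5] removed this requirement. He proved that mean square consensus from all initial conditions is equivalent to ergodicity of the backward products of the matrices $I+a_tB_t$. He then verified ergodicity under joint connectivity for step sizes of order $t^{-\gamma}$, $1/2<\gamma\le1$. Later work treated Markovian networks [6], balanced networks with growing connectivity intervals [3], and conditionally balanced random networks [10].

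The theory in [5] assumes that the network is independent of the noise. Since the states depend on the noise, this excludes networks that respond to the states. Examples are mobile agents whose links depend on their positions, agents that decide when to transmit or listen, and an adversary who drops packets. We ask whether double stochasticity can still be dispensed with in such networks. The following example shows that a new obstacle appears.

*Example:* Take two nodes, $X_0=0$, independent standard Gaussian link noises, and $a_t=(t+64)^{-\gamma}$ with $1/2<\gamma<1$. The node with the lower state uses weight 2 and the other uses weight 1, with ties broken arbitrarily. Both links are always present.

The difference $y_t=x_t^1-x_t^2$ satisfies $y_{t+1}=(1-3a_t)y_t+\sqrt5\,a_tg_t$ with i.i.d. standard Gaussian $g_t$. Hence $y_t$ is Gaussian with variance asymptotic to $5a_t/6$, and the nodes approach each other. However, their average has conditional drift $a_t|y_t|/2$, whose mean is asymptotic to $\sqrt{5/(12\pi)}\,a_t^{3/2}$. For $\gamma\le2/3$ the expected average tends to infinity. ♢

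We show that every connected family of weights without a common stationary vector admits such a drift, and we determine exactly when the drift is harmless. The contributions are as follows.

- For synchronous updates without delay and nondegenerate i.i.d. noise, we characterize the bounded connected weight families and Robbins–Monro step sizes for which ergodicity implies consensus under all nonanticipating switching (Theorem 4). In every other case, a switching rule can dictate the limit (Theorem 5).
- We prove mean square and probability one consensus for martingale difference noise, with asynchronous updates and delays, under the series test and noise-free consensus (Theorem 7). Under the network conditions of [5], independence can be dropped exactly when $\gamma>2/3$ (Corollary 8).
- For finitely many strongly connected topologies, i.i.d. noise and power step sizes with $1/2<\gamma<1$, we find the exact worst-case sample path rate of (1) (Theorem 9).

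The closest earlier result on the sufficiency side is due to Bravo and Cominetti [1, Th. 2.5 and Ex. 2.7]. They prove convergence of the stochastic Krasnoselskii–Mann iteration of a fixed nonexpansive map for $\gamma>2/3$. Their noise averaging argument could be adapted to the synchronous, undelayed case of Theorem 7. Our main results are the converse for every unbalanceable family, the steering theorem, and the exact rate.

Rectification of zero-mean noise is familiar in other settings. These include feedback ratchets [2], noisy max-consensus [12], and the square-root bias of nonsmooth contractive stochastic approximation with constant step size [14]. Our treatment of balanceable families uses the convex comparison functions and infinite flow idea of Touri and Nedić [13]. The proof of the exact rate uses Krylov's device of mollifying a value function [9].

Section II gives the model and Section III states the characterization. Section IV compares noisy and noise-free trajectories. Section V gives the exact rates, Section VI treats weights that vary continuously with the state, and Section VII concludes. The longer proofs are in the appendices.

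We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|x\|=\max_i|x^i|$, and $\operatorname{osc}(x)=\max_ix^i-\min_ix^i$. The vector of ones is $\mathbf 1$, and $y^\pm=\max(\pm y,0)$. The letters $C$ and $c$ denote positive constants that may change from line to line. "With probability one" is abbreviated w.p.1.

## II. Consensus Algorithm over State-Dependent Networks

The following symbols are used throughout.

| Symbol | Meaning |
|---|---|
| $X_t=(x_t^1,\dots,x_t^n)^T$ | States of the $n\ge2$ nodes |
| $B_t=(b_{ij}(t))$, $\mathcal B$ | Weights at time $t$, and the family of allowed weights |
| $W_t=(w_t^{ij})_{i\ne j}$ | Link noises |
| $d_t^{ij}$, $\theta_t^i$ | Delays and counters |
| $I_k$, $r_k$ | Blocks of step sizes and their Euclidean norms |
| $\Psi_{t,s}$ | Backward product |

### A. The Algorithm

A *generator* is an $n\times n$ matrix $B$ with zero row sums and nonnegative off-diagonal entries. Its digraph has an edge from $j$ to $i\ne j$ when $b_{ij}>0$. It is *irreducible* if this digraph is strongly connected. In that case it has a unique stationary probability vector $\nu$, satisfying $\nu^TB=0$, and $\nu$ is positive. We fix $\beta\ge1$ and consider only generators with $|b_{ii}|\le\beta$ for all $i$.

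We use the algorithm of [5]:

$$x_{t+1}^i=x_t^i+a_{\theta_t^i}\sum_{j\ne i}b_{ij}(t)\Big(x^j_{t-d_t^{ij}}+w_t^{ij}-x_t^i\Big),\qquad 0\le d_t^{ij}\le t. \tag{2}$$

Node $i$ is *active* at time $t$ if $b_{ii}(t)\neq0$. In the synchronous version, $\theta_t^i=t$. In the asynchronous version, $\theta_t^i$ is the number of active times of node $i$ in $\{1,\dots,t\}$. In both versions, distinct active times of a node have distinct counter values.

*Definition 1:* The algorithm achieves *consensus w.p.1* if there is a finite random variable $x^*$ such that $X_t\to x^*\mathbf 1$ w.p.1. It achieves *mean square consensus* if $X_t\to x^*\mathbf 1$ in $L^2$ for some $x^*\in L^2$. ♢

### B. Main Assumptions

**(A1)** The step sizes are deterministic, $0<a_t\le1/(4\beta)$, $\sum a_t=\infty$, and $\sum a_t^2<\infty$. ♢

In the synchronous case, the upper bound on $a_t$ only amounts to a choice of initial time.

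**(A2)** There is a filtration $\{\mathcal F_t\}$ such that $X_0\in L^2$ is $\mathcal F_0$-measurable, $B_t$ and $d_t^{ij}$ are $\mathcal F_t$-measurable, and $W_t$ is $\mathcal F_{t+1}$-measurable. For a constant $\sigma$,

$$E[W_t|\mathcal F_t]=0,\qquad E[|W_t|^2|\mathcal F_t]\le\sigma^2.\quad ♢$$

An adapted sequence $\{B_t\}$ is called a *schedule*. It may use the whole past, but it does not see the current noise. For the converse results we use the following standard noise model, which satisfies the noise conditions of (A2).

**(A3)** The variables $X_0,W_0,W_1,\dots,U_0,U_1,\dots$ are independent, and $X_0\in L^2$. The $W_t$ have a common law with zero mean and positive definite covariance $\Gamma$. The $U_t$ are uniform on $[0,1]$, and $\mathcal F_t=\sigma(X_0,W_0,\dots,W_{t-1},U_0,\dots,U_t)$. ♢

The variables $U_t$ allow randomized schedules, such as random gossip.

### C. Vector Form and Blocks of Step Sizes

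Define $D(B)$ by $(D(B)w)^i=\sum_{j\ne i}b_{ij}w^{ij}$, and put $\xi_t=D(B_t)W_t$. Then $|\xi_t|\le\beta|W_t|$. The synchronous version of (2) without delay is (1).

Let $t_0=0$, and let $t_{k+1}$ be the least integer with $\sum_{t_k\le t<t_{k+1}}a_t\ge1$. Put

$$I_k=\{t_k,\dots,t_{k+1}-1\},\qquad r_k=\Big(\sum_{t\in I_k}a_t^2\Big)^{1/2}.$$

By (A1),

$$1\le\sum_{t\in I_k}a_t\le\frac54,\qquad \prod_{t\in I_k}(1-\beta a_t)\ge e^{-3\beta}. \tag{3}$$

The Robbins–Monro conditions give $\sum r_k^2<\infty$. Our series test is

$$\sum_{k=0}^\infty r_k<\infty. \tag{4}$$

*Proposition 2:* Under (A1), $\sum_{t\in I_k}a_t^{3/2}\le2r_k$. If $a_t\le Ka_s$ for some $K$ and all $t\ge s$, then (4) is equivalent to $\sum a_t^{3/2}<\infty$. In particular, for step sizes of exact order $t^{-\gamma}$, (4) holds if and only if $\gamma>2/3$.

*Proof:* The first claim follows from (3) and the Cauchy–Schwarz inequality. For the converse direction, $r_{k+1}^2\le\frac54K\min_{t\in I_k}a_t$, while $(\min_{t\in I_k}a_t)^{1/2}\le\sum_{t\in I_k}a_t^{3/2}$. □

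## III. Necessary and Sufficient Condition for Consensus

### A. Ergodicity and Balance

Let $\Psi_{t,s}=(I+a_{t-1}B_{t-1})\cdots(I+a_sB_s)$ and $\Psi_{s,s}=I$. These are stochastic matrices.

*Definition 3:* A schedule is *ergodic* if, w.p.1, $\operatorname{osc}(\Psi_{t,s}x)\to0$ as $t\to\infty$ for all $s$ and $x$. A family $\mathcal B$ of generators is *connected* if the union of its digraphs is strongly connected. It is *balanceable* if one probability vector $\nu$ satisfies $\nu^TB=0$ for all $B\in\mathcal B$. ♢

The largest entry of $\Psi_{t,s}x$ is nonincreasing in $t$ and the smallest is nondecreasing. So ergodicity means that $\Psi_{t,s}x$ converges to a multiple of $\mathbf 1$, as in [5].

A connected family contains finitely many members whose average is irreducible. If it is balanceable, the vector $\nu$ is therefore positive. Thus a connected family is balanceable exactly when one fixed positive rescaling of the rows gives all its members zero column sums. Double stochasticity is the case $\nu=\mathbf 1/n$.

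### B. The Characterization

*Theorem 4:* Assume (A1) and (A3), and let $\mathcal B$ be connected. For algorithm (1), the following are equivalent.

i) Every ergodic schedule with values in $\mathcal B$ achieves consensus w.p.1.

ii) Every ergodic schedule with values in $\mathcal B$ achieves mean square consensus.

iii) The family $\mathcal B$ is balanceable, or (4) holds.

Moreover, iii) implies i) and ii) when (A3) is weakened to (A2).

*Proof:* See Appendix A. □

When iii) fails, the schedule has complete control of the outcome.

*Theorem 5:* Assume (A1) and (A3). Let $\mathcal B$ be connected and not balanceable, and let $\sum r_k=\infty$. For every $x^\dagger\in[-\infty,+\infty]$ there is an ergodic schedule with values in $\mathcal B$ under which (1) satisfies

$$\lim_{t\to\infty}x_t^i=x^\dagger\quad\text{w.p.1},\qquad 1\le i\le n.$$

If $\mathcal B$ contains two irreducible generators with different stationary vectors, the schedule can be chosen to use only these two, without randomization.

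*Proof:* See Appendix B. □

*Remark:* The schedule alters neither the messages nor the noise, and the nodes may start in exact agreement. The two generators may be arbitrarily close to each other. ♢

*Remark:* Undirected links do not suffice for balance. With equal-neighbor weights, the stationary vector is proportional to the degrees, so the path and the triangle on three nodes form an unbalanceable family. A connected family containing a generator with a single directed edge is also unbalanceable. ♢

## IV. Comparison with Noise-Free Trajectories

When the network depends on the states, $\Psi_{t,s+1}$ depends on $W_s$. The terms of $\sum_s a_s\Psi_{t,s+1}\xi_s$ then need not be orthogonal, or even have zero mean. We replace orthogonality by a sample path inequality. This section covers both versions of (2), with arbitrary delays.

### A. A Sample Path Inequality

Let $X^{[s]}$ agree with $X$ up to time $s$ and then follow (2) with zero noise, using the same realized weights, delays and counters as $X$. Define

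$$\zeta_k^i(s)=\sup_{s\le p\le p'}\Big|\sum_{u=p}^{p'}a_{\theta_u^i}\xi_u^i\,1_{\{\theta_u^i\in I_k\}}\Big|.$$

Let $\mathcal P(s,t)$ be the set of pairs $(i,k)$ such that node $i$ has an active time $u\in[s,t)$ with $\theta_u^i\in I_k$.

*Lemma 6:* Under (A1)–(A2), $\|\zeta_k^i(s)\|_{L^2}\le4\beta\sigma r_k$, and

$$\max_{u\le t}\|X_u-X_u^{[s]}\|\le e^{3\beta}\sum_{(i,k)\in\mathcal P(s,t)}\zeta_k^i(s),\qquad t\ge s. \tag{5}$$

*Proof:* The summands defining $\zeta_k^i(s)$ are martingale differences. They vanish at inactive times, and each counter value is used at most once at active times. Their total variance is thus at most $\beta^2\sigma^2r_k^2$. Doob's inequality gives the first claim.

Put $e_u=X_u-X_u^{[s]}$, and let $M_t$ be the left side of (5). We use induction on $t$, starting from $M_s=0$. If $M_t=M_{t-1}$, there is nothing to prove. Otherwise $M_t=|e_t^i|$ for a node $i$ that is active at time $t-1$.

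Let $\theta_{t-1}^i\in I_k$, and let $p\ge s$ be the first active time of node $i$, from $s$ on, with counter in $I_k$. Then $(i,k)\in\mathcal P(s,t)\setminus\mathcal P(s,p)$. Set

$$\lambda_u=\prod_{v=u}^{t-1}\big(1+a_{\theta_v^i}b_{ii}(v)\big),\qquad p\le u\le t.$$

These numbers are nondecreasing, $\lambda_t=1$, and $\lambda_p\ge e^{-3\beta}$ by (3).

Iterate the equation for $e^i$ from $p$ to $t$. The value $e_p^i$ receives weight $\lambda_p$. The errors of the neighbors, however delayed, are at most $M_t$ in absolute value and receive total weight $1-\lambda_p$. Hence

$$M_t\le\lambda_pM_p+(1-\lambda_p)M_t+\Big|\sum_{u=p}^{t-1}\lambda_{u+1}a_{\theta_u^i}\xi_u^i\Big|.$$

Summation by parts bounds the last term by $\zeta_k^i(s)$. So $M_t\le M_p+e^{3\beta}\zeta_k^i(s)$, and the induction hypothesis at $p$ gives (5). □

### B. Consensus with Asynchronous Updates and Delays

*Theorem 7:* Assume (A1), (A2) and (4). For either version of (2),

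$$\lim_{s\to\infty}\ \sup_{t\ge s}\|X_t-X_t^{[s]}\|=0\quad\text{w.p.1 and in }L^2. \tag{6}$$

Suppose also that, w.p.1, each $X^{[s]}$ converges to a multiple of $\mathbf 1$. Then (2) achieves consensus w.p.1 and in mean square.

*Proof:* By Lemma 6 and (4), $Z=\sum_{i,k}\zeta_k^i(0)$ belongs to $L^2$. We have $\zeta_k^i(s)\le\zeta_k^i(0)$. For fixed $(i,k)$, also $\zeta_k^i(s)=0$ for all large $s$, since only finitely many active times have counter in $I_k$. Dominated convergence and (5) give (6).

Under the additional hypothesis, (6) shows that $X_t$ is w.p.1 a Cauchy sequence with $\operatorname{osc}(X_t)\to0$. The bound $\sup_t\|X_t\|\le\|X_0\|+e^{3\beta}Z$ then gives convergence in $L^2$. □

*Corollary 8:* Assume (A1), (A2), and the following conditions from [5].

i) $\alpha t^{-\gamma}\le a_t\le\alpha't^{-\gamma}$ for $t\ge1$, where $\alpha>0$ and $1/2<\gamma\le1$.

ii) Nonzero link weights lie in $[\underline b,\overline b]$, where $0<\underline b<\overline b$, and the delays have a deterministic bound.

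iii) W.p.1, time can be divided into intervals of bounded length, on each of which the union of the digraphs is strongly connected. The bound may be random.

If $\gamma>2/3$, both versions of (2) achieve consensus w.p.1 and in mean square. If $\gamma\le2/3$ and $\beta\ge(n-1)\overline b$, then for every such step size sequence there is a model satisfying these assumptions in which all states tend to $+\infty$ w.p.1.

*Proof:* By [5, Cor. 13], conditions i)–iii) imply that the backward products of the delay-augmented weight matrices are ergodic for almost every sample, in both versions. That result does not involve the noise. It shows that every $X^{[s]}$ converges to a multiple of $\mathbf 1$, so Proposition 2 and Theorem 7 give the first claim.

For the second, take a directed cycle with all weights $\underline b$, and the same cycle with one weight raised to $\overline b$. Their stationary vectors differ, so Theorem 5 applies. All nodes are always active, and the two versions of (2) coincide. □

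## V. Exact Worst-Case Rates

In this section $\mathcal B$ is a finite family of irreducible generators, and

$$a_t=\alpha(t+\tau)^{-\gamma},\qquad\alpha,\tau>0,\quad \tfrac12<\gamma<1. \tag{7}$$

Every schedule is then ergodic by Lemma B.1. In particular, the limit $x^*$ exists when $\gamma>2/3$. Define

$$(\Delta_t^i,\,S_t)=\begin{cases}\big(x_t^i,\ \sum_{s<t}a_s^{3/2}\big),&\gamma\le2/3,\\[2pt] \big(x^*-x_t^i,\ \sum_{s\ge t}a_s^{3/2}\big),&\gamma>2/3.\end{cases}$$

For a balanceable family, the weighted average $\nu^TX_t$ has no drift. In general we look for a nonlinear average with the least possible drift. Let $\mathcal U$ consist of the $C^3$ functions $u:\mathbb R^n\to\mathbb R$ with bounded derivatives of orders one to three such that $u(z+h\mathbf 1)=u(z)+h$ for all $z,h$. Put

$$L_Bu(z)=\nabla u(z)^TBz+\tfrac12\operatorname{Tr}\big[D(B)\Gamma D(B)^T\nabla^2u(z)\big],$$

$$\kappa=\inf_{u\in\mathcal U}\ \sup_{z\in\mathbb R^n}\ \max_{B\in\mathcal B}L_Bu(z). \tag{8}$$

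The number $\kappa$ depends only on $\mathcal B$ and $\Gamma$.

*Theorem 9:* Assume (A1), (A3) and (7), and let $\mathcal B$ be a finite family of irreducible generators. Then $0\le\kappa<\infty$, and the following hold for (1).

i) Every schedule in $\mathcal B$ satisfies $\limsup_t|\Delta_t^i|/S_t\le\kappa$ w.p.1 for all $i$.

ii) Some schedule in $\mathcal B$ satisfies $\lim_t\Delta_t^i/S_t=\kappa$ w.p.1 for all $i$.

iii) $\kappa=0$ if and only if $\mathcal B$ is balanceable.

*Proof:* See Appendix C. □

For an unbalanceable family, the worst case is therefore as follows.

| Exponent | Worst-case behavior |
|---|---|
| $1/2<\gamma<2/3$ | $x_t^i\sim\kappa\alpha^{3/2}\,t^{1-3\gamma/2}/(1-3\gamma/2)$ |
| $\gamma=2/3$ | $x_t^i\sim\kappa\alpha^{3/2}\log t$ |
| $2/3<\gamma<1$ | $x^*-x_t^i\sim\kappa\alpha^{3/2}\,t^{1-3\gamma/2}/(3\gamma/2-1)$ |

Even in the convergent range, the error is of larger order than the usual noise scale $(\sum_{s\ge t}a_s^2)^{1/2}$, which is of order $t^{1/2-\gamma}$.

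*Example:* Let $n=2$, $(b_{12},b_{21})\in\{(1,2),(2,1)\}$ and $\Gamma=I$. Each $u\in\mathcal U$ has the form $(z^1+z^2)/2+g(y)$ with $y=z^1-z^2$, and

$$\max_BL_Bu=\tfrac12|y|-3yg'(y)+\tfrac52g''(y).$$

Let $Y$ be Gaussian with mean 0 and variance $5/6$. The terms involving $g$ have zero mean at $Y$, so $\kappa\ge E|Y|/2$.

Conversely, put $f(y)=\frac12(y^2+\epsilon^2)^{1/2}$. Stein's equation $\frac52g''-3yg'=Ef(Y)-f$ has a smooth solution with $g',g'',g'''$ bounded [4, Lemma 2.4]. So $\kappa\le Ef(Y)$. Letting $\epsilon\to0$ gives $\kappa=\sqrt{5/(12\pi)}$, the constant in the example of Section I. ♢

## VI. Weights Depending Continuously on the State

The schedules above react to arbitrarily small disagreements. A weaker reaction lowers the threshold continuously from $2/3$ to $1/2$.

*Proposition 10:* Consider (1) under (A1), (A2) and (7). Suppose that, for some $\underline b>0$, the edges of weight at least $\underline b$ form a strongly connected digraph at every time. Suppose also that

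$$|B_t-B_t^0|\le C\operatorname{osc}(X_t)^q$$

for some $q\in(0,1]$ and deterministic generators $B_t^0$. If $\gamma>2/(3+q)$, consensus holds w.p.1. For $1/2<\gamma\le2/(3+q)$ it can fail.

*Proof:* By Kolmogorov's theorem on absolute probability sequences (see [13]), there are deterministic probability vectors with $\nu_{t+1}^T(I+a_tB_t^0)=\nu_t^T$. Then

$$\nu_{t+1}^TX_{t+1}-\nu_t^TX_t=a_t\nu_{t+1}^T(B_t-B_t^0)X_t+a_t\nu_{t+1}^T\xi_t.$$

The last terms form a convergent martingale series. Since $(B_t-B_t^0)\mathbf 1=0$, Lemma C.1 bounds the mean absolute value of the first term by $Ca_t^{(3+q)/2}$, which is summable. So $\nu_t^TX_t$ converges. Lemma C.1 also gives $\operatorname{osc}(X_t)\to0$.

For the failure, take $n=2$, $\beta=2$, $X_0=0$, and i.i.d. standard Gaussian $w_t^{12}=-w_t^{21}$. Put

$$y_t=x_t^1-x_t^2,\qquad f(y)=\tfrac12\operatorname{sgn}(y)\min(1,|y|^q),$$

and let $b_{12}(t)=1-f(y_t)$ and $b_{21}(t)=1+f(y_t)$. Then $y_{t+1}=(1-2a_t)y_t+2a_tw_t^{12}$, so $y_t$ is Gaussian with variance asymptotic to $a_t$.

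The average of the states is a convergent martingale plus the partial sums of $A_t=a_tf(y_t)y_t\ge0$. The ratio $A_t/a_t^{(3+q)/2}$ converges in law to a strictly positive variable. If an event $\Omega_0=\{\sum A_t\le K\}$ had positive probability, we would get $E[A_t1_{\Omega_0}]\ge ca_t^{(3+q)/2}$ for large $t$. This is impossible, because the right side is not summable. Thus the average tends to $+\infty$ w.p.1. □

The case $q=1$ covers weights that are Lipschitz functions of the state differences, and it allows every $\gamma\in(1/2,1)$.

## VII. Concluding Remarks

When the network is independent of the noise, ergodicity and square summable step sizes give mean square consensus. When the network may react to the states, one further condition is necessary and sufficient: the weights must be balanceable, or the step sizes must satisfy (4). For power step sizes, the price of giving up double stochasticity is exactly the range $1/2<\gamma\le2/3$.

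The full characterization and the exact rates were proved for synchronous updates without delay. With delays or asynchronous updates, we showed that (4) is sufficient and that the exponent $2/3$ cannot be lowered in general. We have not determined how far (4) can be relaxed for balanceable families in those settings.

## Appendix A
## Proof of Theorem 4

If iii) fails, Theorem 5 with $x^\dagger=+\infty$ contradicts both i) and ii). If (4) holds, Theorem 7 applies with $X_t^{[s]}=\Psi_{t,s}X_s$. It remains to treat a balanceable family under (A1)–(A2). Let $\nu>0$ be its stationary vector, and put $A_t=I+a_tB_t$.

*Step 1) Comparison functions.* Let $\varphi\ge0$ be convex with a 2-Lipschitz derivative, and put $V_\varphi(x)=\sum_i\nu_i\varphi(x^i)$. Jensen's inequality and $\nu^TA_t=\nu^T$ give $V_\varphi(A_tx)\le V_\varphi(x)$. Since $\varphi(y+h)\le\varphi(y)+\varphi'(y)h+h^2$,

$$E[V_\varphi(X_{t+1})|\mathcal F_t]\le V_\varphi(A_tX_t)+\beta^2\sigma^2a_t^2\le V_\varphi(X_t)+\beta^2\sigma^2a_t^2. \tag{A.1}$$

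Thus $V_\varphi(X_t)$ converges w.p.1 by the supermartingale convergence theorem. For $\varphi(y)=y^2$, this shows that $X_t$ is bounded w.p.1. For the same $\varphi$,

$$\begin{aligned}V_\varphi(x)-V_\varphi(A_tx)&=\sum_i\nu_i\sum_{j<l}A_t(i,j)A_t(i,l)(x^j-x^l)^2\\&\ge\tfrac34a_t\sum_{i\ne j}\nu_ib_{ij}(t)(x^i-x^j)^2.\end{aligned}$$

Taking expectations in (A.1) and summing gives

$$\sum_ta_tb_{ij}(t)(x_t^i-x_t^j)^2<\infty\quad\text{w.p.1},\qquad i\ne j. \tag{A.2}$$

*Step 2) Convergence.* Apply Step 1 to $\varphi(y)=((y-h)^+)^2$ for all rational $h$. W.p.1, all limit points $x$ of $X_t$ give the same function $h\mapsto\sum_i\nu_i((x^i-h)^+)^2$. Differentiating twice shows that they give the same measure $\sum_i\nu_i\delta_{x^i}$. So there are only finitely many limit points.

Also $X_{t+1}-X_t\to0$, because $X_t$ is bounded and $\sum a_t\xi_t$ converges. Hence $X_t$ has a limit $X_\infty$.

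*Step 3) Agreement.* Suppose that $X_\infty$ is not a multiple of $\mathbf 1$. Let $v$ be the indicator vector of the nodes at which it is largest. By (A.2), $\sum_ta_tb_{ij}(t)<\infty$ whenever $v^i\ne v^j$. Therefore $\sum_t\|A_tv-v\|<\infty$. For large $s$ and all $t\ge s$,

$$\|\Psi_{t,s}v-v\|\le\sum_{u\ge s}\|A_uv-v\|<\tfrac13.$$

This contradicts ergodicity, and i) follows.

*Step 4) Mean square convergence.* Take $\varphi_h(y)=((|y|-h)^+)^2$ with $h>0$. For each fixed $t$, $EV_{\varphi_h}(X_t)\to0$ as $h\to\infty$. By (A.1), for every $s$,

$$\limsup_{h\to\infty}\ \sup_tEV_{\varphi_h}(X_t)\le\beta^2\sigma^2\sum_{u\ge s}a_u^2.$$

The left side is therefore zero. Since $y^21_{\{|y|>2h\}}\le4\varphi_h(y)$, the variables $|X_t|^2$ are uniformly integrable, and ii) follows. □

## Appendix B
## Proof of Theorem 5

*Lemma B.1:* Assume (A1) and let $\underline b>0$. There are $\rho\in(0,1)$ and $k_0$ with the following property. If $k\ge k_0$, and the edges of weight at least $\underline b$ form a strongly connected digraph for each $B_t$, $t\in I_k$, then

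$$\operatorname{osc}(\Psi_{t_{k+1},t_k}x)\le\rho\operatorname{osc}(x)\quad\text{for all }x.$$

*Proof:* For large $k$, we can cut $I_k$ into $n$ consecutive pieces, each with step size sum at least $1/(2n)$. Let $Q$ be the backward product over one piece. Keeping only the terms with at most one off-diagonal factor, (3) gives

$$Q(i,i)\ge e^{-3\beta},\qquad Q(i,j)\ge e^{-3\beta}\sum_{t\in\text{piece}}a_tb_{ij}(t)\quad(i\ne j).$$

Put $c_0=e^{-3\beta}\min\{1,\underline b/(2n^3)\}$. For each nonempty proper set $S$ of nodes, strong connectivity and the pigeonhole principle give $i\notin S$ and $j\in S$ with $Q(i,j)\ge c_0$.

By induction, after $l$ pieces at least $\min(l+1,n)$ entries in the first column of the product are at least $c_0^l$. We may take $\rho=1-c_0^n$. □

*Proof of Theorem 5:* The schedule alternates between two modes, each of which conserves its own weighted average up to a martingale. The noise keeps the two averages slightly apart. We change mode whenever the other average lies in the direction of the target.

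*Step 1) Two modes.* Let $p_0$ be the uniform distribution on a finite connected subfamily of $\mathcal B$. Its mean $\bar B_0$ is irreducible, with stationary vector $\nu_0$. Since $\mathcal B$ is not balanceable, $\nu_0^TB\ne0$ for some $B\in\mathcal B$. Put $p_1=(p_0+\delta_B)/2$. Its mean $\bar B_1$ is irreducible, with stationary vector $\nu_1\ne\nu_0$. In the situation of the last sentence of the theorem, take $p_0,p_1$ to be the two point masses instead.

Let $\rho,k_0$ be given by Lemma B.1 for $\bar B_0,\bar B_1$. Fix an integer $T$, to be chosen in Step 3. For an offset $k_*\ge k_0$, let epoch $m$ be $[s_m,s_{m+1})$, where $s_m=t_{k_*+mT}$. Put

$$R_m^2=\sum_{s_m\le t<s_{m+1}}a_t^2,\qquad r_m'=r_{k_*+(m+1)T-1},\qquad\Lambda_M=\sum_{k<k_*+MT}r_k.$$

Then $\sum R_m^2<\infty$, $\sum_{m<M}R_m\le\Lambda_M$, and $\Lambda_M\to\infty$.

Some residue class modulo $T$ carries at least a fraction $1/T$ of infinitely many partial sums of $\sum r_k$. Since the $r_k$ are bounded, we can choose $k_*$ so that

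$$\limsup_{M\to\infty}\Lambda_M^{-1}\sum_{m<M}r_m'\ge1/T. \tag{B.1}$$

Let $\mathcal G_t=\sigma(X_0,W_u,U_u:u<t)$, and write $E_m$ for expectation given $\mathcal G_{s_m}$. Before time $s_0$, use any fixed member of $\mathcal B$. In epoch $m$, select a $\mathcal G_{s_m}$-measurable mode $l_m\in\{0,1\}$, and use $U_t$ to draw $B_t$ from $p_{l_m}$.

Steps 2 and 3 hold for every such selection of modes. Their constants $c,C,c_1,C_1$ do not depend on $T$ or $k_*$.

*Step 2) Disagreement.* Within epoch $m$, let $P_{t,s}$ be the backward product of the matrices $I+a_u\bar B_{l_m}$. Put $\chi_u=(B_u-\bar B_{l_m})X_u$. Then

$$X_t=P_{t,s_m}X_{s_m}+\sum_{u=s_m}^{t-1}a_uP_{t,u+1}\xi_u+\sum_{u=s_m}^{t-1}a_uP_{t,u+1}\chi_u. \tag{B.2}$$

Let $N_m$ and $N_m'$ denote the two sums at $t=s_{m+1}$, and let $o_m=\operatorname{osc}(X_{s_m})$.

Both $\xi_u$ and $\chi_u$ have zero mean given $\mathcal G_u$, and $|\chi_u|\le C\operatorname{osc}(X_u)$. The matrices $P_{t,u+1}$ are stochastic and known at time $s_m$. Orthogonality therefore gives

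$$E_m\operatorname{osc}(X_t)^2\le C(o_m^2+R_m^2)+C\sum_{u=s_m}^{t-1}a_u^2E_m\operatorname{osc}(X_u)^2.$$

By Gronwall's inequality and $\sum a_u^2<\infty$, the left side is at most $C(o_m^2+R_m^2)$. Hence

$$E_m|N_m|^2\le CR_m^2,\qquad E_m|N_m'|^2\le CR_m^2(o_m^2+R_m^2). \tag{B.3}$$

Lemma B.1 gives

$$o_{m+1}\le\rho^To_m+2|N_m|+2|N_m'|. \tag{B.4}$$

Thus $\|o_{m+1}\|_{L^2}\le(\rho^T+CR_m)\|o_m\|_{L^2}+CR_m$. Since $\{R_m\}$ is square summable, this and (B.3) imply

$$\sum_mEo_m^2<\infty,\qquad\sum_mE|N_m'|<\infty. \tag{B.5}$$

The martingale series $\sum(|N_m|-E_m|N_m|)$ converges by (B.3). Summing (B.4), we obtain

$$\sum_{m<M}o_m\le C\Lambda_M+O(1)\quad\text{w.p.1}, \tag{B.6}$$

where $O(1)$ denotes a random term that is bounded in $M$.

The same estimates apply to the noise-free trajectory $\Psi_{t,s}x$, with $\xi_u$ omitted. For $s_m\ge s$, they show that epoch $m$ multiplies the $L^2$ norm of its oscillation by at most $\rho^T+CR_m$. The oscillation is nonincreasing, so it tends to zero w.p.1. Taking $x$ from a basis proves that the schedule is ergodic.

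*Step 3) The available gains diverge in both directions.* Put

$$\delta_m=\nu_{1-l_m}-\nu_{l_m},\qquad J_m=\delta_m^TX_{s_{m+1}}.$$

Thus $J_m$ is the change in the conserved average if the mode is switched at time $s_{m+1}$. Since $|\delta_m^Tx|\le\operatorname{osc}(x)$, we have $|J_m|\le o_{m+1}$. By (B.2) and $E_mN_m=0$,

$$E_mJ_m^\pm\ge\tfrac12E_m|\delta_m^TN_m|-\rho^To_m-2E_m|N_m'|. \tag{B.7}$$

Write $\delta_m^TN_m=\sum_ua_ug_u^T\xi_u$, where $g_u=P_{s_{m+1},u+1}^T\delta_m$. The inverse of $I+a_u\bar B_l$ has maximum row sum norm at most $(1-2\beta a_u)^{-1}\le e^{4\beta a_u}$. By (3), $|g_u|\ge c$ for all $u$ in the last block of the epoch.

Given $\mathcal G_{s_m}$, the vectors $\xi_u$ in the epoch are i.i.d. with covariance $\sum_Bp_{l_m}(B)D(B)\Gamma D(B)^T$. This matrix is positive definite. Indeed, a null vector $g$ satisfies $g^ib_{ij}=0$ for all $i\ne j$ and all $B$ in the support of $p_{l_m}$, and every node has an incoming edge in some such $B$. Consequently $E_m|g^T\xi_u|\ge c|g|$ for all $g$.

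For independent zero-mean variables $Y_u$, the Marcinkiewicz–Zygmund inequality and Jensen's inequality give

$$E\Big|\sum Y_u\Big|\ge cE\Big(\sum Y_u^2\Big)^{1/2}\ge c\Big(\sum(E|Y_u|)^2\Big)^{1/2}.$$

It follows that $E_m|\delta_m^TN_m|\ge cr_m'$. Now (B.5)–(B.7) yield

$$\sum_{m<M}E_mJ_m^\pm\ge c_1\sum_{m<M}r_m'-C_1\rho^T\Lambda_M-O(1).$$

Choose $T$ so that $C_1\rho^T\le c_1/(2T)$. The series $\sum(J_m^\pm-E_mJ_m^\pm)$ converges by (B.5). Using (B.1), we get, for either sign,

$$\limsup_{M\to\infty}\Lambda_M^{-1}\sum_{m<M}J_m^\pm\ge\frac{c_1}{2T}\quad\text{w.p.1}. \tag{B.8}$$

In particular, $\sum J_m^+=\sum J_m^-=\infty$, while $J_m\to0$.

*Step 4) The switching rule.* Let $l_0=0$ and $z_m=\nu_{l_m}^TX_{s_m}$. Put $\varepsilon_m=1$ if $z_m\le x^\dagger$, and $\varepsilon_m=-1$ otherwise. Switch mode at time $s_{m+1}$ exactly when $\varepsilon_mJ_m>0$. Then

$$z_{m+1}=z_m+\mu_m+\varepsilon_m(\varepsilon_mJ_m)^+,\qquad\mu_m=\nu_{l_m}^T(N_m+N_m'). \tag{B.9}$$

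The series $\sum\mu_m$ converges w.p.1 by (B.3) and (B.5). If $x^\dagger=\pm\infty$, Step 3 gives $z_m\to x^\dagger$.

Let $x^\dagger$ be finite. If $\varepsilon_m$ were eventually 1, Step 3 would give $z_m\to+\infty$, contradicting $z_m\le x^\dagger$. The value $-1$ is excluded in the same way. So the sign changes infinitely often.

Fix $\epsilon>0$. Consider indices so large that every $|J_m|$, and the absolute value of every sum of consecutive $\mu_m$, is at most $\epsilon$. If $\varepsilon_p\ne\varepsilon_{p-1}$, then $x^\dagger$ lies between $z_{p-1}$ and $z_p$, so $|z_p-x^\dagger|\le2\epsilon$. If moreover $\varepsilon_p=\dots=\varepsilon_m=1$, then

$$x^\dagger\ge z_m\ge z_p-\epsilon\ge x^\dagger-3\epsilon.$$

Runs of the other sign are symmetric. Hence $z_m\to x^\dagger$.

*Step 5) Intermediate times.* Apply Lemma 6 with $s=s_m$. For $s_m\le t\le s_{m+1}$,

$$\|X_t-z_m\mathbf 1\|\le o_m+e^{3\beta}\sum_{i}\ \sum_{k=k_*+mT}^{k_*+(m+1)T-1}\zeta_k^i(0).$$

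The right side tends to zero w.p.1, by (B.5) and $\sum_kE\zeta_k^i(0)^2<\infty$. □

## Appendix C
## Proof of Theorem 9

Under (7), $t_{k+1}/t_k\to1$ and $r_k^2/a_{t_k}\to1$. Also $S_t\ge ct^{1-3\gamma/2}$ for $t\ge1$. Hence $\sqrt{a_t}=o(S_t)$ and

$$\sum_{t\ge2}\Big(\frac{a_t^2\log t}{S_t^2}+\frac{a_t^2}{S_t}+\frac{\sqrt{a_t}-\sqrt{a_{t+1}}}{S_t}\Big)<\infty. \tag{C.1}$$

We use Kronecker's lemma and its version for tails, both of which follow by summation by parts. If $\sum y_t/S_t$ converges, then $\sum_{s<t}y_s=o(S_t)$ for $\gamma\le2/3$, and $\sum_{s\ge t}y_s=o(S_t)$ for $\gamma>2/3$.

*Lemma C.1:* Consider (1) under (A1), (A2) and (7). Suppose that the edges of weight at least $\underline b>0$ always form a strongly connected digraph. Then $E\operatorname{osc}(X_t)^2\le Ca_t$. Moreover, w.p.1, $\operatorname{osc}(X_t)\to0$ and $\operatorname{osc}(X_t)=o(S_t)$.

*Proof:* Put $\bar\zeta_k=e^{3\beta}\sum_i\zeta_k^i(0)$, so that $\|\bar\zeta_k\|_{L^2}\le Cr_k$. Lemmas 6 and B.1 give, for $k\ge k_0$,

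$$\operatorname{osc}(X_{t_{k+1}})\le\rho\operatorname{osc}(X_{t_k})+2\bar\zeta_k. \tag{C.2}$$

Also $O_k:=\max_{t\in I_k}\operatorname{osc}(X_t)\le\operatorname{osc}(X_{t_k})+2\bar\zeta_k$. Since $r_{k+1}/r_k\to1$, we get $\|O_k\|_{L^2}\le Cr_k$, which proves the first claim. The series $\sum EO_k^2$ and $\sum_{k\ge1}EO_k^2/S_{t_k}^2$ converge by (A1) and (C.1), which proves the other two. □

We also need a Taylor estimate that uses only second moments. Let the derivatives of $u$ of orders one to three be bounded by $K$, and let $\xi=D(B)W_0$. For $v\in\mathbb R^n$ and $h>0$,

$$\begin{aligned}\Big|Eu(z+v+h\xi)-u(z)-\nabla u(z)^Tv-\tfrac{h^2}2E[\xi^T\nabla^2u(z)\xi]\Big|\\ \le CK\big(|v|^2+h|v|+h^2\omega(h)\big),\end{aligned} \tag{C.3}$$

where $\omega(h)=E[|W_0|^2\min(1,h|W_0|)]\to0$ as $h\to0$. Indeed, $|u(z+v+h\xi)-u(z+h\xi)-\nabla u(z)^Tv|\le CK|v|(|v|+h|\xi|)$. The second-order Taylor remainder of $u(z+h\xi)$ is at most $CKh^2|\xi|^2\min(1,h|\xi|)$.

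Next consider a window $[s,e)=[t_k,t_{k+T})$. Put $h_t=a_t/\sqrt{a_s}$, and define

$$V_e(z)=\max_iz^i,\qquad V_t(z)=\max_{B\in\mathcal B}EV_{t+1}\big(z+a_tBz+h_tD(B)W_t\big). \tag{C.4}$$

Let $v(k,T)=V_s(0)$. Let $Y_t$ solve (1) from $Y_s=0$, with $B_t$ the first maximizer in (C.4) at $z=Y_t/\sqrt{a_s}$, for a fixed ordering of $\mathcal B$. Then

$$E\max_iY_e^i=\sqrt{a_s}\,v(k,T).$$

Lemma 6 gives $|v(k,T)|\le CT$.

*Lemma C.2:* For each $T$, $\liminf_{k\to\infty}v(k,T)\ge\kappa T$. In particular, $\kappa<\infty$.

*Proof:* By backward induction, $V_t$ is nondecreasing in each coordinate and satisfies $V_t(z+h\mathbf 1)=V_t(z)+h$. Hence it is 1-Lipschitz for $\|\cdot\|$, and

$$V_s(z)\le v(k,T)+V_e(z). \tag{C.5}$$

Let $\tilde V_t$ be the convolution of $V_t$ with a fixed smooth probability density supported in $\{\|y\|\le\epsilon\}$. Its derivatives of orders one to four are bounded by a constant that is independent of $t$ and $k$. Since $\|By\|\le2\beta\epsilon$ on this support, (C.4) gives, for every $B\in\mathcal B$,

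$$\tilde V_t(z)\ge E\tilde V_{t+1}\big(z+a_tBz+h_tD(B)W_t\big)-2\beta\epsilon a_t.$$

As $k\to\infty$, $h_t^2/a_t\to1$ uniformly in the window. By (C.3), for each fixed $z$,

$$\tilde V_t(z)-\tilde V_{t+1}(z)\ge a_t\big(L_B\tilde V_{t+1}(z)-2\beta\epsilon-o(1)\big),$$

uniformly in $t\in[s,e)$.

Put $\ell_k=\sum_{s\le t<e}a_t$, which tends to $T$, and put $u_k=\ell_k^{-1}\sum_{s\le t<e}a_t\tilde V_{t+1}$. Summing the last inequality and using (C.5) gives

$$L_Bu_k(z)\le v(k,T)/\ell_k+2\beta\epsilon+o(1).$$

Take a subsequence that attains $\liminf v(k,T)$. By the Arzelà–Ascoli theorem, along a further subsequence $u_k-u_k(0)$ converges locally in $C^3$ to some $u\in\mathcal U$. For all $z$ and $B$,

$$L_Bu(z)\le T^{-1}\liminf_kv(k,T)+2\beta\epsilon.$$

The lemma follows from (8) on letting $\epsilon\to0$. □

*Proof of Theorem 9:*

*Step 1) Upper bound.* Take $u\in\mathcal U$ with $\kappa'=\sup_{z,B}L_Bu(z)<\infty$. Put

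$$F(h,x)=hu(x/h),\qquad H_t=F(\sqrt{a_t},X_t),\qquad Z_t=X_t/\sqrt{a_t}.$$

The defining properties of $\mathcal U$ imply

$$|F(h,x)-x^i|\le C(h+\operatorname{osc}(x)),\qquad|\partial_hF(h,x)|\le C(1+\operatorname{osc}(x)/h).$$

By Lemma C.1, $H_t-x_t^i=o(S_t)$ w.p.1 and $E\operatorname{osc}(Z_t)^2\le C$. Write

$$\begin{aligned}H_{t+1}-H_t={}&\big[F(\sqrt{a_{t+1}},X_{t+1})-F(\sqrt{a_t},X_{t+1})\big]\\&+\sqrt{a_t}\big[u(Z_t+a_tB_tZ_t+\sqrt{a_t}\xi_t)-u(Z_t)\big].\end{aligned}$$

The first term has $L^1$ norm at most $C(\sqrt{a_t}-\sqrt{a_{t+1}})$. The second has $L^2$ norm at most $Ca_t$. By (C.3), its mean given $\mathcal F_t$ is at most

$$a_t^{3/2}\big(\kappa'+C\omega(\sqrt{a_t})\big)+Ca_t^2\big(1+\operatorname{osc}(Z_t)^2\big).$$

Consequently,

$$H_{t+1}-H_t\le(\kappa'+o(1))a_t^{3/2}+y_t+y_t',$$

where the $y_t$ are martingale differences with $Ey_t^2\le Ca_t^2$, and $E|y_t'|\le C(a_t^2+\sqrt{a_t}-\sqrt{a_{t+1}})$. By (C.1), $\sum(y_t+y_t')/S_t$ converges w.p.1.

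Sum over times before $t$ if $\gamma\le2/3$. If $\gamma>2/3$, sum over times from $t$ on and use $H_t\to x^*$. In both cases $\limsup\Delta_t^i/S_t\le\kappa'$.

The same argument applies to $-X_t$, which is driven by noise with the same covariance. Letting $\kappa'$ decrease to $\kappa$ along a sequence proves i) and shows that $\kappa\ge0$.

*Step 2) Attainment.* Apply (C.2) to the process $Y$ in a window with $k\ge k_0$. This gives $E\operatorname{osc}(Y_e)\le C\sqrt{a_s}$, with $C$ independent of $T$. Also $\sum_{s\le t<e}a_t^{3/2}=\sqrt{a_s}\,(T+o(1))$ as $k\to\infty$. By Lemma C.2, there is $k(T)$ such that

$$E\min_iY_e^i\ge\Big(\kappa-\frac{C+1}T\Big)\sum_{s\le t<e}a_t^{3/2},\qquad k\ge k(T). \tag{C.6}$$

From some block on, divide time into windows $[s_m,s_{m+1})$ of $T_m$ blocks. Let $T_m\to\infty$ so slowly that (C.6) applies in every window and $T_m\le\log s_m$. Then $s_{m+1}/s_m\to1$, and so $S_{s_{m+1}}/S_{s_m}\to1$.

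In window $m$, use the maximizing rule in (C.4) for the $\mathcal F_t$-measurable process

$$Y_t^{(m)}=X_t-\Psi_{t,s_m}X_{s_m}.$$

This process depends only on the noise in that window. Therefore the variables $g_m=\min_i(Y^{(m)}_{s_{m+1}})^i$ are independent. Since $\Psi_{s_{m+1},s_m}$ is stochastic,

$$\min_ix_{s_{m+1}}^i\ge\min_ix_{s_m}^i+g_m. \tag{C.7}$$

Put $Y_m^*=\max_{s_m\le t\le s_{m+1}}\|Y_t^{(m)}\|$. Lemma 6 gives

$$E(Y_m^*)^2\le CT_m\sum_{s_m\le t<s_{m+1}}a_t^2.$$

By (C.1), $\sum E(Y_m^*)^2/S_{s_m}^2<\infty$. Thus, w.p.1, $Y_m^*=o(S_{s_m})$ and $\sum(g_m-Eg_m)/S_{s_m}$ converges.

Sum (C.7) over the windows before $m$ if $\gamma\le2/3$, and over those from $m$ on if $\gamma>2/3$. Together with (C.6) and Lemma C.1, this yields $\liminf_m\Delta_{s_m}^i/S_{s_m}\ge\kappa$. Within window $m$,

$$\|X_t-X_{s_m}\|\le\operatorname{osc}(X_{s_m})+Y_m^*=o(S_t).$$

So $\liminf_t\Delta_t^i/S_t\ge\kappa$. Combined with i), this proves ii).

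*Step 3) Positivity.* If $\mathcal B$ is balanceable, $u(z)=\nu^Tz$ satisfies $L_Bu=0$ for all $B$, so $\kappa=0$.

Otherwise, take step sizes satisfying (A1) and (7) with $\gamma=2/3$. This is permitted because $\kappa$ does not depend on the step sizes. Use the schedule and notation of Appendix B with $x^\dagger=+\infty$. By (B.8) and (B.9), $\limsup z_M/\Lambda_M>0$ w.p.1. Proposition 2 gives $S_{s_M}\le2\Lambda_M$, and $z_M$ is a weighted average of the states at time $s_M$. Part i) then forces $\kappa>0$. □

## References

[1] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds," *SIAM J. Control Optim.*, vol. 62, 2024; arXiv:2208.04193.

[2] F. J. Cao, L. Dinis, and J. M. R. Parrondo, "Feedback control in a collective flashing ratchet," *Phys. Rev. Lett.*, vol. 93, 040603, 2004.

[3] G. Chen, L. Y. Wang, C. Chen, and G. Yin, "Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises," *IEEE Trans. Autom. Control*, vol. 62, 2017; arXiv:1510.07021.

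[4] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[5] M. Huang, "Stochastic approximation for consensus: A new approach via ergodic backward products," *IEEE Trans. Autom. Control*, vol. 57, no. 12, 2012.

[6] M. Huang, T. Li, and J.-F. Zhang, "Stochastic approximation based consensus dynamics over Markovian networks," *SIAM J. Control Optim.*, vol. 53, no. 6, 2015.

[7] M. Huang and J. H. Manton, "Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior," *SIAM J. Control Optim.*, vol. 48, no. 1, pp. 134–161, 2009.

[8] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, no. 1, pp. 355–369, 2009.

[9] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Related Fields*, vol. 117, pp. 1–16, 2000.

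[10] T. Li and J. Wang, "Distributed averaging with random network graphs and noises," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[11] T. Li and J.-F. Zhang, "Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises," *IEEE Trans. Autom. Control*, vol. 55, no. 9, pp. 2043–2057, 2010.

[12] G. Muniraju, C. Tepedelenlioglu, and A. Spanias, "Analysis and design of robust max consensus for wireless sensor networks," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, no. 4, 2019.

[13] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Autom. Control*, vol. 59, no. 2, 2014; arXiv:1110.1751.

[14] Y. Zhang, D. Huo, Y. Chen, and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," arXiv:2404.06023, 2024.
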